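# The Optimal Approximation Ratio for Explore-then-Commit in Non-stationary Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial bandits whose expected rewards are monotone and submodular but change over time, following a sequence fixed in advance. The learner explores for $T$ rounds under full-bandit feedback and then commits to one set of at most $k$ of the $n$ base arms. That set is judged by its time-averaged reward. Suppose there are at most $L$ stationary segments, with $L$ known and the change times unknown. For $n/k\to\infty$, $k\ge\ln^2 n$ and polynomial horizons $T\ge n^{10}$, we prove that the best approximation ratio, allowing additive error $1/n$, is

$$(1+o(1))\max\left\{1-e^{-1/L},\ \frac{\ln\ln(n/k)}{\ln(n/k)}\right\}.$$

In this regime, one change lowers the ratio from $1-1/e$ to $1-e^{-1/2}$. Arbitrary changes rule out every constant ratio, although sublinear $(1-1/e)$-regret remains achievable. We also determine the ratio up to constant factors for all $n\ge16k$ and all sufficiently large $T\ge n^{10}$. The impossibility results are information-theoretic and hold without noise.

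## 1 INTRODUCTION

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly selects a set of base arms. Under full-bandit feedback it observes one number per round, the reward of that set. When arms are partly redundant, the expected reward is commonly modeled as monotone and submodular. Writing $f(a\mid S)=f(S\cup\{a\})-f(S)$, this means that $f(a\mid S)$ is nonnegative and non-increasing in $S$.

Two lines of work reach the approximation ratio $1-1/e$ for such rewards. For stationary rewards, Nie et al. [2022] proposed Explore-Then-Commit Greedy (ETCG), which builds one set and then keeps it. For adversarial rewards, Streeter and Golovin [2008] obtained sublinear $(1-1/e)$-regret with an algorithm that keeps changing its set. As far as the ratio in the regret is concerned, stationarity makes no difference.

However, ETCG also delivers a single good set that can be deployed. Under stationarity any low-regret algorithm does so, because one of its plays can be returned at random. When rewards change, a set that was good when it was played may be poor on average. We ask how good a set one can still commit to.

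For linear rewards, randomized exploration finds the best action on average however the rewards change [Abbasi-Yadkori et al., 2018; Xiong et al., 2024]. We show that this fails for submodular rewards, and we determine what can be achieved instead.

### 1.1 MOTIVATING EXAMPLES

**Recommender Systems** A retailer tests bundles of products over a season and then fixes one for its catalog. The customers vary during the season, and the bundle should serve all of them well on average.

**Sensing** A city moves temporary sensors for a year before installing $k$ permanent ones. By the time summer measurements point to a group of sites, it is too late to test whether those sites are redundant in winter. Our lower bound formalizes this obstacle.

### 1.2 OUR CONTRIBUTION

Let $\Lambda=\ln(n/k)$. All results concern reward sequences fixed in advance, with $n\ge16k$.

- We prove that the optimal ratio with at most $L$ segments is $(1+o(1))\max\{1-e^{-1/L},\ln\Lambda/\Lambda\}$. This holds for $n/k\to\infty$, $k\ge\ln^2n$ and polynomial $T\ge n^{10}$, with additive error $1/n$.
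- We propose the Envelope algorithm. Under arbitrary changes and for $T\ge n$, it attains the ratio $(1-o(1))\ln\Lambda/\Lambda$ with additive error $\tilde O(k\sqrt{n/T})$.
- For every $k$ and all sufficiently large $T\ge n^{10}$, we show that the optimal ratio has order $\max\{1/L,\ \ln\Lambda/\Lambda,\ \sqrt{\ln T/(k\Lambda)}\}$, capped at 1. So under arbitrary changes, as $n/k\to\infty$, a constant ratio takes $(n/k)^{\Omega(k)}$ rounds.
- We show that the loss persists when the rewards repeat in seasons. In the regime of the first item, even $\Lambda/(8\ln\Lambda)$ seasons of exploration do not beat $1-e^{-1/2}+o(1)$ when a season has two segments.

### 1.3 RELATED WORK

Table 1 compares the settings.

| Work | Reward | Changes | Objective | Ratio |
|---|---|---|---|---|
| Nie et al. [2022] | Submodular | None | Regret and one set | $1-1/e$ |
| Streeter and Golovin [2008]; Nikolaou and Terzi [2026] | Submodular | Arbitrary | Regret | $1-1/e$ |
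| Xiong et al. [2024] | Linear | Arbitrary | One action | $1$ |
| This paper | Submodular | $L-1$, for fixed $L$ | One set | $1-e^{-1/L}$ |
| This paper | Submodular | Arbitrary | One set | $\ln\Lambda/\Lambda$ |

Table 1: The last two rows are tight up to a factor $1+o(1)$, in the regime stated in the abstract.

**Stochastic** Nie et al. [2022] proved a regret bound of order $T^{2/3}$ for ETCG, up to logarithms. Tajdini et al. [2024] gave upper and lower bounds for regret against a robust greedy benchmark. Our algorithm for few segments uses ETCG as a subroutine.

**Adversarial** Nikolaou and Terzi [2026] achieve $(1-1/e)$-regret $O(k\sqrt{nT\Lambda})$ from noiseless bandit feedback. They apply exponential weights [Auer et al., 2002] to gradients averaged over sample sizes, an idea related to the potential of Filmus and Ward [2014]. Envelope explores in a similar way. Its new component is the rule that turns the history of weights into one set.

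**Pure Exploration** Identifying the best action for the time-averaged reward was studied by Abbasi-Yadkori et al. [2018] for ordinary bandits, and by Xiong et al. [2024] and Maynard-Zhang et al. [2026] for linear bandits. We use their benchmark. We know of no earlier treatment of it for non-stationary submodular rewards.

**Irrevocable Selection** Awerbuch et al. [1996] and Buchbinder et al. [2012] obtain logarithmic and polylogarithmic competitive ratios when elements are selected irrevocably and rewards are fully observed. The difficulty there is that an element earns only future rewards. Our learner chooses at the end and is credited for all rounds.

**Query Complexity** Our hard instance hides an optimal set as Nemhauser and Wolsey [1978] do. It also uses random layers, as in the lower bound of Balkanski and Singer [2018] on adaptive rounds. Our learner has unlimited adaptivity, but it cannot query a reward function after that function has been replaced.

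## 2 PROBLEM STATEMENT

Let $\Omega$ be a set of $n\ge16k$ base arms, so that $\Lambda=\ln(n/k)>e$. An instance is a fixed sequence of monotone submodular functions $f_1,\dots,f_T:2^\Omega\to[0,1]$ with $f_t(\emptyset)=0$. It has *at most $L$ segments* if $f_t\ne f_{t+1}$ for at most $L-1$ values of $t$. Taking $L=T$ allows arbitrary changes.

The learner knows $n,k,L,T$. In round $t$ it plays a set $S_t$ with $|S_t|\le k$ and observes a reward $X_t\in[0,1]$. Given the past and the learner's random choices so far, $X_t$ has mean $f_t(S_t)$. The instance is *noiseless* if $X_t=f_t(S_t)$.

After round $T$, the learner outputs a set $\hat S$ with $|\hat S|\le k$. Let

$$F=\frac1T\sum_{t=1}^Tf_t,\qquad S^*\in\arg\max_{|S|=k}F(S).$$

A learner has *ratio $\alpha$ with error $\varepsilon$* if, on every instance with at most $L$ segments,

$$\mathbb E[F(\hat S)]\ge\alpha F(S^*)-\varepsilon .$$

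Let $\alpha^*=\alpha^*(n,k,L,T)$ be the supremum of the ratios in $[0,1]$ attainable with error $1/n$. The notation $\tilde O$ hides powers of $\ln T$.

**Remark 2.1.** If the sequence is one season of a periodic environment, then $F(\hat S)$ is the long-run reward of committing to $\hat S$. The case $L=1$ is the stationary problem solved by the exploration stage of ETCG.

## 3 ALGORITHMS

We use three algorithms, one for each term in the optimal ratio. Define the confidence radius

$$\mathrm{rad}(b)=\sqrt{8bT\ln T}+4b\ln T .$$

Let $y$ be a nonnegative vector on $\Omega$ with total mass at most 1. We write $R_j(y)$ for the set obtained from $j$ independent draws, where each draw is arm $a$ with probability $y(a)$ and is blank with the remaining probability.

The first algorithm records the largest probability that exponential weights ever gave to each arm. It commits to a sample from this envelope. Several copies run in parallel because the scale of the rewards is unknown.

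**Algorithm 1: Envelope**

Set $K=\Lambda/\ln\Lambda$, $J=\lceil\Lambda\ln T\rceil+1$ and $\mathrm{rad}=\mathrm{rad}(4nJ)$. Copy $j\in\{1,\dots,J\}$ has rate $\beta=e^{-(j-1)/\Lambda}/(4\,\mathrm{rad})$ and initial scores $\hat W_0(a)=0$.

1. In each round $t$:
   - Each copy sets $\pi_t(a)\propto\exp(\beta\hat W_{t-1}(a))$.
   - Draw a copy, an arm $a$, a sign $\sigma\in\{-1,1\}$ and $z\in[0,1]$, independently and uniformly. Draw $R=R_{k-1}(z\pi_t)$ using that copy.
   - Play $R\cup\{a\}$ if $\sigma=1$, and play $R$ otherwise.
   - Add $2nJ\sigma X_t$ to that copy's score for $a$. All other scores carry over.
2. Call a copy *active* if $\ln\big(\frac1n\sum_ae^{\beta\hat W_T(a)}\big)\ge K$. If no copy is active, output $\emptyset$.
3. Take the active copy with the smallest $\beta$. Output $R_k(u)$, where $u$ is the distribution with $u(a)\propto\max_{t\le T}\pi_t(a)$.

Envelope stores $O(nJ)$ numbers and uses $O(n+k\log n)$ operations per round.

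The second algorithm is for $L\le k$. It divides the budget among the segments without locating the change times.

**Algorithm 2: Batched Greedy**

Set $h=\lfloor k/L\rfloor$, $B=\lceil T^{1/4}\rceil$ and $m=\lfloor T/(2B^2)\rfloor$. Use $B$ batches, each with $2B$ slots of $m$ rounds. A slot plays one set and records its empirical mean. Unused rounds play $\emptyset$.

1. In batch $b$, start from $\emptyset$ and run $h$ phases of ETCG. That is, try each one-arm extension for one slot and keep the empirically best. Call the result $C_b$.
2. In the same batch, play each of $C_1,\dots,C_b$ for one slot. Denote the empirical means by $\hat f_b(C_i)$. Put $C_0=\emptyset$ and $\hat f_b(C_0)=0$.
3. At the end, maximize $\sum_b\hat f_b(C_{\iota(b)})$ by dynamic programming. The maximum is over non-decreasing maps $\iota$ with $0\le\iota(b)\le b$ and at most $L$ distinct nonzero values.
4. Output $\bigcup_bC_{\iota(b)}$.

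The third algorithm uses a long horizon to test whole blocks of arms.

**Algorithm 3: Block Search**

Set $D=\frac1{10}\ln T$, $P=\lceil\sqrt{k\Lambda/D}\rceil$, $h=\lfloor k/P\rfloor$, $N=\lceil8e^D\ln T\rceil$, $J=\lceil\log_2T\rceil$ and $\mathrm{rad}=\mathrm{rad}(JNkn)$. Copy $j\in\{1,\dots,J\}$ has threshold $\eta=2^jk\,\mathrm{rad}$, rate $\beta=D/(2\eta)$ and an initially uniform distribution $\pi$ on $\Omega$.

Each round is given to a uniformly random copy. Each copy divides the horizon into its own phases as follows.

1. At the start of a phase, draw $N$ independent sequences of $h$ i.i.d. arms from $\pi$. A *prefix* is the set of the first $i$ arms of a sequence, for $0\le i<h$. Let $\mathcal Q$ consist of all sets $Y\cup\{a\}$ with $Y$ a prefix and $a\in\Omega$. This includes the nonempty prefixes. Set $\hat H=0$ on $\mathcal Q\cup\{\emptyset\}$.
2. When given a round, play a uniformly random $S\in\mathcal Q$ and add $J|\mathcal Q|X_t$ to $\hat H(S)$.
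3. The phase is *completed* once some set has $\hat H(S)\ge\eta$. That set is its *witness*. Otherwise the phase ends at time $T$.
4. When a phase ends, choose the prefix $Y$ minimizing $\hat Z(Y)=\sum_a\pi(a)e^{\beta\hat H(a\mid Y)}$. Replace $\pi(a)$ by $\pi(a)e^{\beta\hat H(a\mid Y)}/\hat Z(Y)$.

A copy that completes $P$ phases is *active*, and it plays $\emptyset$ from then on. Output the union of the witnesses of the active copy with the largest $\eta$. If there is no active copy, output $\emptyset$.

## 4 APPROXIMATION ANALYSIS

**Theorem 4.1.** *There is an absolute constant $T_0$ such that the following hold for $n\ge16k$, $L\ge1$ and $T\ge\max\{n^{10},T_0\}$.*

*(a) With absolute implied constants,*

$$\alpha^*=\Theta\left(\min\left\{1,\ \max\left\{\frac1L,\ \frac{\ln\Lambda}{\Lambda},\ \sqrt{\frac{\ln T}{k\Lambda}}\right\}\right\}\right).$$

*(b) Along any sequence of parameters with $n/k\to\infty$ and $\ln T=o(k\ln^2\Lambda/\Lambda)$,*

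$$\alpha^*=(1+o(1))\max\left\{1-e^{-1/L},\ \frac{\ln\Lambda}{\Lambda}\right\}.$$

The condition on $T$ in (b) says that the third term in (a) is negligible next to the second. When $n/k\to\infty$, it holds if $k\ge\ln^2n$ and $T$ is polynomial in $n$.

Full proofs are in Appendix A. We describe their main steps here, starting with the algorithms. Put

$$\kappa=\max\left\{\ln\Lambda-2\ln\ln\Lambda-5,\ \frac1{100}\right\},\qquad \alpha_1=\frac{\kappa\,e^{-1/\Lambda}}{\Lambda+5K}.$$

Then $\alpha_1=\Theta(\ln\Lambda/\Lambda)$, and $\alpha_1=(1-o(1))\ln\Lambda/\Lambda$ as $\Lambda\to\infty$.

**Theorem 4.2.** *Let $n\ge16k$.*

*(a) For every $L$ and $T\ge n$, Envelope has ratio $\alpha_1$ with error $\tilde O(k\sqrt{n/T})$.*

*(b) For $L\le k$ and $T\ge n^{10}$, Batched Greedy has ratio $1-(1-1/k)^{\lfloor k/L\rfloor}$ with error $\tilde O(kT^{-1/4})$.*

*(c) For every $L$ and $T\ge n^{10}$, Block Search has ratio $1/(64P)$ with error $\tilde O(T^{-1/5})$.*

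The difficulty in (a) is that $u$ is known only at the end, so its reward in earlier rounds was never measured. Fix a copy and define

$$\Phi_t(y)=\mathbb E[f_t(R_k(y))],\qquad g_t(a)=\int_0^1\mathbb E\big[f_t(a\mid R_{k-1}(z\pi_t))\big]\,dz .$$

These expectations are over the draws only. The scores estimate the sums of the $g_t$. The next lemma shows that $u$ earns the measured marginal gains wherever it overlaps $\pi_t$.

**Lemma 4.3.** *For every distribution $u$ on $\Omega$,*

$$\Phi_t(u)\ge k\sum_a\min\{u(a),\pi_t(a)\}\,g_t(a),$$

*with equality for $u=\pi_t$.*

Let $M=\sum_a\max_t\pi_t(a)$ be the mass of the envelope. If $M$ is small, then $u\ge\pi_t/M$ has a large overlap with every $\pi_t$. If $M$ is large, then the probability of a typical arm under $u$ has climbed from about $u(a)$ to $Mu(a)$. Such a climb takes a total marginal gain of about $(\ln M)/\beta$, and Lemma 4.3 credits all of it to $u$. Balancing the two cases gives the factor $\ln\Lambda$.

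**Lemma 4.4.** *Suppose that $|\hat W_t(a)-\sum_{s\le t}g_s(a)|\le\mathrm{rad}$ for all $a$ and $t$, for a copy with rate $\beta$.*

*(i) If the copy is not active, then $TF(S^*)\le k(\Lambda+5K)/\beta$.*

*(ii) If the copy is active, then its normalized envelope $u$ satisfies $\sum_t\Phi_t(u)\ge k\kappa/\beta$.*

Comparing the selected copy with the next one proves Theorem 4.2(a).

**Lower bounds:** We allow the learner to explore for $r$ seasons. This means that $f_1,\dots,f_T$ is presented $r$ times before the learner commits. Theorem 4.1 uses $r=1$.

**Theorem 4.5.** *Let $r,L\ge1$ be integers, let $p=2e^{-\Lambda/(rL)}$, and suppose $ep\le\delta<1$. For every learner that explores for $r$ seasons, there is a noiseless instance with at most $L$ segments on which*

$$F(S^*)\ge(1-\delta)\Big(1-\frac1{2k}\Big)$$

*and*

$$\mathbb E[F(\hat S)]\le1-e^{-1/L}+(r+1)\delta+\frac1T+(rT+1)\Big(\frac{ep}{\delta}\Big)^{\delta k}.$$

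*This holds even if the learner knows the change times and has unlimited computation.*

For $r=1$, the instance has nested random pools $\Omega=A_1\supset\dots\supset A_{L+1}=O$, with $|O|=k$. In segment $j$, all arms of $A_j$ look alike. In fact the arms of $A_{j+1}\setminus O$ are highly redundant in that segment. Seeing this requires playing many of them together, and the learner finds $A_{j+1}$ only after the segment ends. The set $O$ is good in every segment, but it is never found. The learner must therefore divide its budget among the $L$ layers $A_j\setminus A_{j+1}$.

**Corollary 4.6.** *Let $n/k\to\infty$ and $k\ge\ln^2n$, and let the season length $T$ be polynomial in $n$. Consider any learner that commits after at most $\Lambda/(8\ln\Lambda)$ seasons. On some noiseless periodic instance with two segments per season, its expected $(1-1/e)$-regret in each later season satisfies*

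$$T\Big[(1-1/e)F(S^*)-\mathbb E F(\hat S)\Big]\ge\big(e^{-1/2}-e^{-1}-o(1)\big)T .$$

## 5 CONCLUSION

For submodular rewards that change over time, finding one good set is strictly harder than achieving low regret, and Theorem 4.1 measures the gap. Our hard instances are general submodular functions. It remains open whether coverage functions, and hence influence maximization, admit a constant ratio. We did not optimize the exponent in $T\ge n^{10}$.

## A PROOFS

Each algorithm is analyzed on a clean event, on which its estimates are accurate. Since $0\le F\le1$, the complement adds at most its probability to the error.

### A.1 PRELIMINARY

For a monotone submodular function $f$ and any sets $S,S'$, telescoping gives

$$f(S')\le f(S\cup S')\le f(S)+\sum_{a\in S'}f(a\mid S).\tag{1}$$

**Lemma A.1** (Freedman's inequality [Freedman, 1975]). *Consider $T$ martingale differences, each with absolute value at most $b$ and conditional variance at most $b$. The probability that some partial sum exceeds $x$ in absolute value is at most*

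$$2\exp\Big(-\frac{x^2}{2(bT+bx/3)}\Big).$$

*For $x=\mathrm{rad}(b)$, this is at most $2T^{-4}$.*

**Proof of Lemma 4.3.** Differentiating the law of each of the $k$ draws gives

$$\frac{\partial\Phi_t}{\partial y(a)}(y)=k\,\mathbb E\big[f_t(a\mid R_{k-1}(y))\big]\ge0 .$$

If $y\le y'$, the draws can be coupled so that $R_{k-1}(y)\subseteq R_{k-1}(y')$. Hence $\nabla\Phi_t(y)\ge\nabla\Phi_t(y')$ coordinatewise. Take $y=\min\{u,\pi_t\}$ coordinatewise. Since $\Phi_t(0)=0$,

$$\Phi_t(u)\ge\Phi_t(y)=\int_0^1\langle y,\nabla\Phi_t(zy)\rangle\,dz\ge\int_0^1\langle y,\nabla\Phi_t(z\pi_t)\rangle\,dz=k\langle y,g_t\rangle .$$

Both inequalities are equalities when $u=\pi_t$. ∎

### A.2 THEOREM 4.2(a) PROOF

Fix a copy and an arm $a$. The increment of its score in round $t$ has conditional mean $g_t(a)\in[0,1]$. It has absolute value at most $2nJ$ and is nonzero with probability at most $1/(nJ)$. So Lemma A.1 applies to the centered increments with $b=4nJ$.

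Write $W_t=\sum_{s\le t}g_s$. The clean event is that $|\hat W_t(a)-W_t(a)|\le\mathrm{rad}$ for all copies, arms and rounds. It fails with probability at most $2nJT^{-4}\le2T^{-2}$.

**Proof of Lemma 4.4.** Extend $W_\tau$ to real $\tau\in[0,T]$ by linear interpolation, and define

$$Z_\tau=\frac1n\sum_ae^{\beta W_\tau(a)},\qquad \rho_\tau(a)=\frac{e^{\beta W_\tau(a)}}{nZ_\tau},\qquad G=\sum_t\langle\pi_t,g_t\rangle .$$

For $\tau\in[t-1,t]$ we have $\beta|W_\tau(a)-\hat W_{t-1}(a)|\le\beta(\mathrm{rad}+1)\le1/2$. Therefore

$$e^{-1}\le\rho_\tau(a)/\pi_t(a)\le e .\tag{2}$$

Inside this interval, $\frac{d}{d\tau}\ln Z_\tau=\beta\langle\rho_\tau,g_t\rangle\ge0$. Integrating from $Z_0=1$ and using (2) gives

$$e^{-1}\ln Z_T\le\beta G\le e\ln Z_T .\tag{3}$$

The statistic in step 2 of the algorithm is within $\beta\,\mathrm{rad}\le1/4$ of $\ln Z_T$. Note also that $K\ge e$.

*Part (i).* Apply (1) with $S'=S^*$ and $S=R_{k-1}(z\pi_t)$, and average over $z$ and the draws. By monotonicity and Lemma 4.3, $\mathbb E f_t(S)\le\Phi_t(\pi_t)=k\langle\pi_t,g_t\rangle$. Summing over $t$ gives

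$$TF(S^*)\le kG+\sum_{a\in S^*}W_T(a).$$

By Jensen's inequality,

$$\frac\beta k\sum_{a\in S^*}W_T(a)\le\ln\Big(\frac1k\sum_{a\in S^*}e^{\beta W_T(a)}\Big)\le\Lambda+\ln Z_T .$$

An inactive copy has $\ln Z_T\le K+1/4$. With (3), we obtain

$$TF(S^*)\le\frac k\beta\big(\Lambda+(1+e)(K+1/4)\big)\le\frac k\beta(\Lambda+5K).$$

*Part (ii).* Let $V=\sum_t\sum_a\min\{u(a),\pi_t(a)\}g_t(a)$. By Lemma 4.3, it suffices to show $\beta V\ge\kappa$.

Since $M\ge1$, we have $\min\{u,\pi_t\}\ge\pi_t/M$. An active copy has $\ln Z_T\ge K-1/4$, so (3) gives

$$\beta V\ge\frac{K-1/4}{eM}\ge\frac K{4M}.\tag{4}$$

For a second bound, fix $a$ and put $v=\max\{u(a),1/n\}$. Let $t'$ be a round with $\pi_{t'}(a)=Mu(a)$. Let $s\le t'$ be the last round with $\pi_s(a)\le v$, which exists because $\pi_1(a)=1/n$. If $s<t'$, then (2) and the monotonicity of $Z_\tau$ give

$$\ln\frac{Mu(a)}v\le\ln\frac{\pi_{t'}(a)}{\pi_s(a)}\le2+\ln\frac{\rho_{t'-1}(a)}{\rho_s(a)}\le2+\beta\sum_{s<t<t'}g_t(a).$$

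If $s=t'$, the leftmost term is at most 0, so it is again bounded by the rightmost.

For $s<t<t'$ we have $\min\{u(a),\pi_t(a)\}=u(a)$. Multiply by $u(a)$ and sum over $a$. Since $x\ln\frac1{nx}\le\frac1{en}$ for all $x>0$,

$$\beta V\ge\ln M-2-\sum_{a:\,u(a)<1/n}u(a)\ln\frac1{nu(a)}\ge\ln M-3 .\tag{5}$$

If $M\le K/(4\ln\Lambda)$, then (4) gives $\beta V\ge\ln\Lambda$. Otherwise (5) gives $\beta V\ge\ln\Lambda-2\ln\ln\Lambda-5$. Splitting at $M=e^4$ instead gives $\beta V\ge\min\{e^{-3}/4,1\}\ge1/100$. Hence $\beta V\ge\kappa$. ∎

We now finish the proof on the clean event.

**Case 1: some copy is active.** Copy $J$ has $\beta\le1/(4T)$, so its statistic is at most $1/2$ and it is inactive. Let $\beta$ be the rate of the selected copy. The copy with rate $\beta e^{-1/\Lambda}$ then exists and is inactive. Lemma 4.4 gives

$$\frac1T\sum_t\Phi_t(u)\ge\frac{k\kappa}{\beta T}\ge\alpha_1F(S^*).$$

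The left side is the expectation of $F(\hat S)$ given the exploration history.

**Case 2: no copy is active.** Lemma 4.4(i) for the first copy gives

$$\alpha_1F(S^*)\le4k\kappa\,\mathrm{rad}/T=\tilde O(k\sqrt{n/T}).$$

So the empty set meets the guarantee. ∎

### A.3 THEOREM 4.2(b) PROOF

The greedy phases use at most $nk\le B$ slots per batch, so the schedule fits. The output has at most $Lh\le k$ arms.

Call a batch *pure* if it lies within one segment. Fewer than $L$ batches are not pure. Let $\bar f_b$ be the average reward function in batch $b$, and put $\xi=\sqrt{2\ln T/m}=\tilde O(T^{-1/4})$.

The clean event is that every slot in a pure batch estimates its set's expected reward within $\xi$. By the Azuma–Hoeffding inequality, a slot fails with probability at most $2e^{-2m\xi^2}=2T^{-4}$. There are at most $T$ slots.

Consider a pure batch with reward function $f$ and greedy sets $S^{(0)},\dots,S^{(h)}$. We argue as Nie et al. [2022] do. On the clean event, each selected arm has marginal gain within $2\xi$ of the best. So (1) implies

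$$f(S^{(i)})-f(S^{(i-1)})\ge\frac1k\big[f(S^*)-f(S^{(i-1)})\big]-2\xi .$$

With $\gamma=1-(1-1/k)^h$, unrolling gives $f(C_b)\ge\gamma f(S^*)-2k\xi$.

Mark the first pure batch of each segment that has one. Let $\iota^*(b)$ be the last marked index at most $b$, or 0 if there is none. This map is feasible in step 3. For every pure $b$, the batch $\iota^*(b)$ is in the same segment, so

$$\hat f_b(C_{\iota^*(b)})\ge\gamma\bar f_b(S^*)-(2k+1)\xi .$$

By monotonicity and the optimality of $\iota$,

$$\begin{aligned}
\frac1B\sum_b\bar f_b(\hat S)&\ge\frac1B\sum_b\hat f_b(C_{\iota(b)})-\xi-\frac LB\\
&\ge\frac\gamma B\sum_b\bar f_b(S^*)-(2k+2)\xi-\frac{2L}B .
\end{aligned}$$

Fewer than $2B^2$ rounds lie outside the batches, and they add $O(T^{-1/2})$ to the error. Since $L\le k$, the total error is $\tilde O(kT^{-1/4})$. ∎

### A.4 THEOREM 4.2(c) PROOF

**Lemma A.2.** *Let $H$ be a monotone set function with $H(\emptyset)=0$. Let $\pi$ be a distribution on $\Omega$, let $D\ge1$, and put $Z(Y)=\sum_a\pi(a)e^{H(a\mid Y)}$. Call $Y$ decisive if $Z(Y)\le e^{2D/h}$ or if $H(Y\cup\{a\})>D$ for some $a$. Let $Y_i$ be the set of the first $i$ of $h$ i.i.d. draws from $\pi$. With probability at least $e^{-D}/2$, one of $Y_0,\dots,Y_{h-1}$ is decisive.*

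**Proof.** The process $U_i=e^{H(Y_i)}/\prod_{j<i}Z(Y_j)$ is a martingale with mean 1, and $Z\ge1$. Let $\tau$ be the first $i<h$ for which $Y_i$ is decisive, or $h$ if there is none.

Either $\tau=0$ or $Y_{\tau-1}$ is not decisive. In both cases $H(Y_\tau)\le D$, so $U_\tau\le e^D$. If $\tau=h$, every factor in the denominator exceeds $e^{2D/h}$, so $U_\tau\le e^{-D}$. Optional stopping gives $1\le e^D\,\mathbb P(\tau<h)+e^{-D}$, and $e^{-D}\le1/2$. ∎

Since $T\ge n^{10}$, we have $D\ge\Lambda$. Hence $P\le\lceil\sqrt k\rceil\le k$ and $h\ge k/(2P)$. The output has at most $Ph\le k$ arms.

For a phase, let $H$ be the sum of $f_t$ over all rounds since the phase began, including rounds given to other copies. The clean event has two parts.

1. In every phase of every copy, $|\hat H(S)-H(S)|\le\mathrm{rad}$ for all $S\in\mathcal Q$ at all times.
2. For every phase and every possible ending time, some prefix is decisive for $\beta H$.

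For the first part, apply Lemma A.1 with $b=JNkn$ to at most $JPNkn\le T$ martingales. For the second, condition on the history before the phase and fix the ending time. Then $H$ and $\pi$ are fixed, and the $N$ sequences are independent. By Lemma A.2, all of them fail with probability at most $\exp(-Ne^{-D}/2)\le T^{-4}$. A union bound shows that the clean event fails with probability $O(T^{-2})$. We assume it from now on.

**Active copies.** Each witness has $H\ge\eta-\mathrm{rad}\ge\eta/2$ in its own phase. By monotonicity, the union $S$ of the witnesses satisfies

$$TF(S)\ge P\eta/2 .\tag{6}$$

**Inactive copies.** At most $P$ phases cover the horizon. Just before the last round of a phase, all estimates are below $\eta$. So at its end, $H\le\eta+\mathrm{rad}+1\le2\eta$ on $\mathcal Q$, which means $\beta H\le D$ on $\mathcal Q$. The decisive prefix must therefore satisfy $\sum_a\pi(a)e^{\beta H(a\mid Y)}\le e^{2D/h}$.

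Replacing $H$ by $\hat H$ changes each exponent by at most $2\beta\,\mathrm{rad}\le D/(2k)$. So the chosen prefix $Y$ has $\ln\hat Z(Y)\le2D/h+D/(2k)$. If $\pi'$ is the updated distribution, then for every $a$,

$$\beta H(a\mid Y)\le\ln\frac{\pi'(a)}{\pi(a)}+\frac{3D}h .$$

Apply (1) to $H$, $Y$ and $S^*$, and sum over the phases. The logarithms telescope to $\sum_{a\in S^*}\ln(n\pi_{\mathrm{final}}(a))$, which is at most $k\Lambda$ by concavity. Using $k\Lambda\le P^2D$ and $k/h\le2P$, we get

$$TF(S^*)\le2P\eta+\frac{2\eta}D\Big(k\Lambda+\frac{3kPD}h\Big)\le16P^2\eta .\tag{7}$$

**Putting it together.** The last copy has $\eta>2T$, so it is inactive by (6). If some copy is active, apply (6) to the selected copy and (7) to the next one. This gives $F(\hat S)\ge F(S^*)/(64P)$.

If no copy is active, (7) for the first copy gives $F(S^*)/(64P)\le Pk\,\mathrm{rad}/(2T)$. Here $Pk\le2T^{0.15}$. Also $JNkn=\tilde O(T^{0.3})$, so $\mathrm{rad}/T=\tilde O(T^{-0.35})$. The error is thus $\tilde O(T^{-1/5})$. ∎

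### A.5 THEOREM 4.5 PROOF

**The instance.** Divide a season into $L$ intervals of length at most $\lceil T/L\rceil$. The $r$ seasons then consist of $N=rL$ consecutive *stages*.

Put $n_i=\lceil k(n/k)^{(N+1-i)/N}\rceil$ for $1\le i\le N+1$. Then $n_1=n$, $n_{N+1}=k$ and $n_{i+1}/n_i\le p$. Let $A_1=\Omega$, and let $A_{i+1}$ be a uniformly random subset of $A_i$ of size $n_{i+1}$. Set $O=A_{N+1}$, and $A_i=O$ for $i>N+1$.

For $i\le N$, define

$$b_i(S)=|S\cap(A_i\setminus A_{i+1})|,\qquad d_i(S)=|S\cap(A_{i+1}\setminus A_{i+L})| .$$

Let $q=e^{-1/k}$ and $\theta=\lfloor\delta k\rfloor$. For integers $0\le x\le k$, put

$$\psi(x)=\begin{cases}q^x,&x\le\theta,\\ q^\theta\big(1-(x-\theta)(1-q)\big),&x>\theta .\end{cases}$$

In interval $j$ of every season, the reward is

$$\phi_j(S)=1-\psi(|S\cap O|)\prod_{\substack{1\le i\le N\\ i\equiv j\ (\mathrm{mod}\ L)}}q^{\,b_i(S)+\min\{d_i(S),\theta\}} .\tag{8}$$

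**Validity.** The function $\psi$ is nonnegative because $1-q\le1/k$. Its decrements $\psi(x)-\psi(x+1)=q^{\min\{x,\theta\}}(1-q)$ are nonnegative and non-increasing. The functions $q^x$ and $q^{\min\{x,\theta\}}$ have the same properties.

Thus $1-\phi_j$ is a product of such functions, applied to counts in disjoint blocks. The marginal gain of a new arm in a block is that block's decrement times the other factors. This is nonnegative and non-increasing in $S$. Arms outside the blocks have gain zero. So $\phi_j$ is monotone and submodular, takes values in $[0,1]$, and vanishes at $\emptyset$.

Since $1-q\ge\frac1k(1-\frac1{2k})$, every $j$ satisfies

$$\phi_j(O)=1-\psi(k)\ge(k-\theta)(1-q)\ge(1-\delta)\Big(1-\frac1{2k}\Big).$$

**What the learner sees.** Suppose that a set $S$ played in stage $i$ has $|S\cap A_{i+1}|\le\theta$. Then $|S\cap O|\le\theta$, and $d_{i'}(S)\le\theta$ for all $i'\ge i$. The blocks with indices $i,i+L,\dots$, together with $O$, partition $A_i$. Their factors in (8) therefore multiply to $q^{|S\cap A_i|}$. The remaining factors depend only on $A_1,\dots,A_i$.

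Define a *masked run* in which, during stage $i$, this product is replaced by $q^{|S\cap A_i|}$ for every played set. In the masked run, each set played in stage $i$ is determined by $A_1,\dots,A_i$ and the learner's randomness. Given these, $A_{i+1}$ is still uniform. So for each such set,

$$\mathbb P\big(|S\cap A_{i+1}|>\theta\big)\le\binom k{\theta+1}p^{\theta+1}\le\Big(\frac{ekp}{\theta+1}\Big)^{\theta+1}\le\Big(\frac{ep}\delta\Big)^{\delta k}.$$

The same bound applies to the output of the masked run, with $i=N$.

Couple the true and masked runs through the same randomness. Outside an event of probability at most $(rT+1)(ep/\delta)^{\delta k}$, none of these intersections exceeds $\theta$. By induction over the rounds, the two runs then coincide, and $|\hat S\cap O|\le\theta$.

**The value of the output.** Put $y_j=\frac1k\sum_{i\equiv j}b_i(\hat S)$. The layers $A_i\setminus A_{i+1}$ are disjoint, so $\sum_jy_j\le1$. When $|\hat S\cap O|\le\theta$, equation (8) gives

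$$\phi_j(\hat S)\le1-e^{-y_j-(r+1)\delta}\le1-e^{-y_j}+(r+1)\delta .$$

Each interval has weight at most $1/L+1/T$ in $F$. By Jensen's inequality,

$$F(\hat S)\le1-e^{-1/L-1/T}+(r+1)\delta\le1-e^{-1/L}+\frac1T+(r+1)\delta .$$

Adding the probability of the exceptional event proves the bound on average over the pools. Some fixed choice of pools therefore satisfies it. ∎

**Proof of Corollary 4.6.** Take $L=2$, $r=\lfloor\Lambda/(8\ln\Lambda)\rfloor$ and $\delta=1/\Lambda$. Then $(r+1)\delta=o(1)$ and $ep/\delta\le2e\Lambda^{-3}\le1/\Lambda$. Also $\delta k\ge\ln n$. The last term in Theorem 4.5 is thus at most $(rT+1)n^{-\ln\Lambda}=o(1)$. Hence $F(S^*)\ge1-o(1)$ and $\mathbb E F(\hat S)\le1-e^{-1/2}+o(1)$. ∎

### A.6 THEOREM 4.1 PROOF

**Achievability.** For $T\ge n^{10}$, all three errors in Theorem 4.2 are $\tilde O(T^{-0.15})$. They are at most $T^{-0.1}\le1/n$ once $T\ge T_0$.

For (a), Envelope gives ratio $\Omega(\ln\Lambda/\Lambda)$. Block Search gives

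$$\frac1{64P}=\Omega\Big(\min\Big\{1,\sqrt{\ln T/(k\Lambda)}\Big\}\Big).$$

If $L\le k$, Batched Greedy gives at least $1-e^{-1/(2L)}\ge1/(4L)$. If $L>k$, then $1/P\ge1/L$, so Block Search covers this term too.

For (b), the hypothesis and $\ln T\ge\Lambda$ imply $k/\Lambda\to\infty$. If $L\le\Lambda$, then $\lfloor k/L\rfloor=(1-o(1))k/L$, and Batched Greedy has ratio at least $(1-o(1))(1-e^{-1/L})$. If $L>\Lambda$, the maximum in (b) equals $\ln\Lambda/\Lambda$. In both cases Envelope has ratio $(1-o(1))\ln\Lambda/\Lambda$.

**Impossibility.** Apply Theorem 4.5 with $r=1$ and $\ell\le L$ segments. Put $w=2e^{1-\Lambda/\ell}/\delta$. Whenever $w\le1$ and $\delta<1$,

$$\alpha^*(1-\delta)\Big(1-\frac1{2k}\Big)\le1-e^{-1/\ell}+2\delta+\frac1T+\frac1n+(T+1)w^{\delta k}.\tag{9}$$

For (a), let $\mu$ be the maximum of the three terms in the statement. If $\mu>1/16$, use $\alpha^*\le1$. Otherwise take $\ell=\lfloor1/(4\mu)\rfloor$ and $\delta=1/\ell$. Then $4\le\ell\le L$ and $1/\ell\le8\mu$.

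We have $\Lambda/\ell\ge4\ln\Lambda$, so $2e\ell\le\Lambda^2\le e^{\Lambda/(2\ell)}$. Hence $w\le e^{-\Lambda/(2\ell)}$, and

$$w^{\delta k}\le\exp\Big(-\frac{k\Lambda}{2\ell^2}\Big)\le\exp(-8\mu^2k\Lambda)\le T^{-8}.$$

Since $1/n\le\mu$, inequality (9) gives $\frac38\alpha^*\le3/\ell+2/n\le26\mu$.

For (b), fix $\epsilon\in(0,1/2)$ and take

$$\ell=\min\Big\{L,\ \Big\lfloor\frac{(1-\epsilon)\Lambda}{\ln\Lambda}\Big\rfloor\Big\},\qquad\delta=\frac\epsilon\ell .$$

Then $e^{-\Lambda/\ell}\le\Lambda^{-1-\epsilon}$, so eventually $w\le(2e/\epsilon)\Lambda^{-\epsilon}\le\Lambda^{-\epsilon/2}$. Also $\delta k\ge\epsilon k\ln\Lambda/\Lambda$. By the hypothesis on $T$, eventually

$$(T+1)w^{\delta k}\le(T+1)\exp\Big(-\frac{\epsilon^2k\ln^2\Lambda}{2\Lambda}\Big)\le\frac1T .$$

Finally, $2\delta\le4\epsilon(1-e^{-1/\ell})$, $k\to\infty$ and $1/n=o(\ln\Lambda/\Lambda)$. So (9) yields

$$\alpha^*\le\Big(\frac{1+4\epsilon}{(1-\epsilon)^2}+o(1)\Big)\max\Big\{1-e^{-1/L},\ \frac{\ln\Lambda}\Lambda\Big\}.$$

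Letting $\epsilon\to0$ completes the proof. ∎
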